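# The N-th Iterate of the Logistic Map in Time Polynomial in log N and the Mantissa Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing the $N$-th iterate of a logistic map to guaranteed accuracy is examined. For orbit segments at a given distance from the critical point, the mantissa length needed by Spandl's iteration algorithm is bounded from below in terms of the combinatorial complexity of the itinerary. This bound leads to an algorithm for all parameters and all initial values. Its running time is polynomial in $\log N$, the number of output digits and the number of digits lost along the orbit, hence polynomial in $\log N$ and that mantissa length. An example shows that the result does not extend to polynomial-time computable $C^\infty$ interval maps unless $\mathrm P=\mathrm{PSPACE}$.

## 1 Introduction

Let $f$ be a self-map of a compact interval and let $x_{n+1}=f(x_n)$. To obtain $x_N$ with $p$ guaranteed decimal places, one usually performs $N$ steps in multiple-precision arithmetic and carries an error bound along [3, 19]. Spandl [19, 20] studied the least mantissa length $m_{\min}$ for which this succeeds, and related its growth rate to the Lyapunov exponent. The running time of this method is at least $N$, however small $m_{\min}$ is. The present paper asks whether that factor is necessary.

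For the logistic family it is not. The first result is a finite-time lower bound on $m_{\min}$ which does not require a Lyapunov exponent to exist. If an orbit segment keeps a given distance from the critical point, then a short mantissa forces its itinerary to consist of few prefixes of the kneading sequence (Theorem 2.1). The main result follows from this. For every parameter and initial value, $x_N$ can be computed with a guaranteed error bound in time polynomial in $m_{\min}$ and $\log N$ (Theorem 3.1 and Corollary 3.1). In particular, time $N^{o(1)}$ suffices whenever the Lyapunov exponent exists and is finite and nonpositive. Nothing is gained when it is positive. The restriction to a special class of maps is essential: for one polynomial-time computable $C^\infty$ map, the same speed-up would imply $\mathrm P=\mathrm{PSPACE}$ (Theorem 3.2).

Accelerated iteration was known in particular cases. Braverman [5] treats orbits near a fixed parabolic point, and Dudko and Yampolsky [6] use renormalization at the Feigenbaum point, where itineraries are known to carry little information [4]. Integer interval exchanges can be iterated in polynomial time [1, 7]. Here no assumption is made on the combinatorics of the map, and one algorithm serves the whole family. For typical logistic maps, the recent work [17] computes kneading sequences by direct iteration, in time polynomial in $N$. Okada and Kijima [15] ask about prediction in time polynomial in $\log N$ for the tent map.

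The proof uses Hofbauer's description of itineraries [9] and a cross-ratio estimate in the tradition of the real bounds [13, 14]. The algorithm combines Taylor models [2], memoization as in [8], and algorithms on compressed words [10, 12, 18].

## 2 Error Propagation and Symbolic Dynamics

Let $f_\mu(x)=\mu x(1-x)$ with $0<\mu\le4$ and $x_0\in[0,1]$. Throughout, $N,p\ge1$, and ld is the binary logarithm. For any differentiable map $f$ put
$$\kappa=\max_{0\le i\le j\le N}|(f^{j-i})'(x_i)|\ge1,\qquad \Lambda=\operatorname{ld}\kappa .$$
Thus $\Lambda$ is the largest number of binary digits lost on any part of the orbit segment. As in [19], $m_{\min}$ refers to a translate of the system that avoids zero, here the one on $[1,2]$.

**Proposition 2.1.** *The mantissa length satisfies $m_{\min}\ge\Lambda+p\operatorname{ld}10-2$.*

*Proof.* In a successful run of the algorithm of [19], the values $\hat x_n$ lie in $[0.9,\,2.2]$. The error bounds satisfy $2^{-m}\hat x_n\le\bar e_n\le10^{-p}\hat x_n$ and $\bar e_{n+1}\ge|f'(x_n)|\bar e_n$. Hence $0.9\cdot2^{-m}\kappa\le2.2\cdot10^{-p}$. ∎

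The substitution $x\mapsto\mu(\frac12-x)$ leaves $\kappa$ unchanged and gives the normal form
$$f(x)=x^2+c,\qquad c=\mu/2-\mu^2/4\in[-2,\tfrac14].$$
This form is used until the end of Section 3.3. The orbit and the critical orbit both lie in $[-2,2]$.

**Proposition 2.2.** *If $0\le i\le j\le N$, $z\in\mathbb C$ and $|z-x_i|\le1/(4N\kappa^2)$, then $|f^{j-i}(z)-x_j|\le2\kappa|z-x_i|$.*

*Proof.* The differences $e_k=f^{k-i}(z)-x_k$ obey $e_{k+1}=f'(x_k)e_k+e_k^2$. By induction on $j$,
$$|e_j|\le\kappa|e_i|+\kappa\sum_{i\le k<j}|e_k|^2\le\kappa|e_i|+4N\kappa^3|e_i|^2\le2\kappa|e_i|.\qquad∎$$

The *itinerary* of an orbit segment is its sequence of signs. The *kneading sequence* is the limit, letter by letter, of the itinerary of $c+t$ as $t\searrow0$. For a nonempty word $w=w_0\cdots w_{\ell-1}$ over $\{+,-\}$, let
$$F_w=f^\ell,\qquad\Omega_w=\{z\in\mathbb C: w_k\operatorname{Re}f^k(z)>0\text{ for }0\le k<\ell\}.$$
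Suppose $\Omega_w$ contains a real point. Induction on $\ell$ shows that $\Omega_w\cap\mathbb R$ is an interval, with image $J_w$ under $F_w$, and that $F_w$ maps $\Omega_w$ conformally onto $(\mathbb C\setminus\mathbb R)\cup J_w$.

For real $y\in\Omega_w$, let $r_w(y)$ be one quarter of the conformal radius of $\Omega_w$ at $y$. For $J=(s,t)$ put $\varrho_J(x)=1/(x-s)+1/(t-x)$, omitting a term whose endpoint is infinite. The following facts will be used; see [16] for the classical theorems.

* **(R1)** The open disc of radius $r_w(y)$ about $y$ lies in $\Omega_w$, and $r_w$ is 1-Lipschitz. These are Koebe's quarter theorem and Bieberbach's bound on the second coefficient.
* **(R2)** By the Schwarz lemma, $r_{uv}(y)\le r_u(y)$ and $|F_u'(y)|\,r_{uv}(y)\le r_v(F_u(y))$.
* **(R3)** $1/r_w(y)=|F_w'(y)|\,\varrho_{J_w}(F_w(y))$, because the slit plane has conformal radius $4/\varrho_{J_w}$.
* **(R4)** If $w$ is the itinerary of $x_i,\dots,x_{j-1}$, with $j\le N$, and these points have modulus at least $\gamma$, then Proposition 2.2 gives
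$$r_w(x_i)\ge\min\{1/(16N\kappa^2),\ \gamma/(8\kappa)\}.$$

The next proposition is the geometric core of the paper.

**Proposition 2.3.** *Let $\ell,q\ge1$ and $0<y<z$. Put $y'=|f^\ell(y)|$ and $d=|f^\ell(0)|$. Assume that*

*(a) $f^j$ has no zero in $(0,z]$ for $0\le j<\ell$, and $f^\ell(z)=0$;*

*(b) $f^j$ has no zero in $(0,y']$ for $0\le j\le q$, and $f^q$ has a zero in $(y',d)$.*

*If $y'\le2y$, then $y'\le\frac{31}{32}d$.*

*Proof.* We construct triples $(\ell_s,y_s,z_s)$, starting with $(\ell,y,z)$. Each satisfies (a), $0<y_s<z_s$ and $|f^{\ell_s}(y_s)|=y'$. Put $d_s=|f^{\ell_s}(0)|$ and $\theta_s=1-y'/d_s$. On $[0,z_s]$ the function $|f^{\ell_s}|$ decreases from $d_s$ to $0$.

The map $\varphi=f^{\ell_s-1}$ has no critical point in $(c,c+z_s^2]$. Let $a$ be its largest critical point in $(-\infty,c]$. If there is none, stop, and put $a=-\infty$, $d_{s+1}=\infty$, $\theta_{s+1}=1$. Otherwise $f^{j-1}(a)=0$ for some $1\le j<\ell_s$. Define
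$$\ell_{s+1}=\ell_s-j,\qquad y_{s+1}=|f^j(y_s)|,\qquad z_{s+1}=|f^j(z_s)|.$$
The map $|f^{j-1}|$ sends $(a,c+z_s^2]$ increasingly onto $(0,z_{s+1}]$, so the new triple has the required properties. Moreover $d_{s+1}=|\varphi(a)|\ge d_s$. The construction terminates because $\ell_s$ decreases.

Three inequalities hold. The first is
$$\theta_s\ge\theta_{s+1}(y_s/z_s)^2.\tag{1}$$
This is trivial if $a=c$. Otherwise $|\varphi|$ sends $a<c<c+y_s^2<c+z_s^2$ to $d_{s+1}>d_s>y'>0$. A monotone map with nonpositive Schwarzian derivative does not decrease the cross-ratio $|T||M|/(|L||R|)$ of three adjacent intervals $L,M,R$ with union $T$ [14, Section IV.1]. Therefore
$$\frac{y_s^2}{z_s^2-y_s^2}\le\frac{d_{s+1}(d_s-y')}{(d_{s+1}-d_s)y'}=\frac{\theta_s}{\theta_{s+1}-\theta_s},$$
where a limit is taken if $a=-\infty$. This is (1).

The second inequality is
$$z_s<d_s.\tag{2}$$
Otherwise $|f^{\ell_s}|$ maps $(0,z_s)$ into itself, and by (a) no iterate of $f$ vanishes there. But $|f^{\ell_s}|$ maps $(0,y_s)$ onto $(y',d_s)\supseteq(y',d)$. By (b), $f^{\ell_s+q}$ therefore has a zero in $(0,y_s)$.

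The third inequality, valid whenever the next triple exists, is
$$z_s\le y_{s+1}.\tag{3}$$
Indeed, (a) and $\ell_{s+1}<\ell_s$ give $z_s<z_{s+1}$. If $y_{s+1}<z_s$, then $|f^{\ell_{s+1}}(z_s)|\in(0,y')$, so (b) forces $\ell_s>\ell_{s+1}+q$. But $f^{\ell_{s+1}+q}$ has a zero in $(0,y_{s+1})\subset(0,z_s)$, contradicting (a).

If $d>2y'$, the assertion is clear. Otherwise let $t$ be the last index with $d_t\le2y'$. Then $\theta_{t+1}>\frac12$, and (1)–(3) give
$$1-\frac{y'}d=\theta_0\ge\frac12\prod_{s\le t}\Big(\frac{y_s}{z_s}\Big)^2\ge\frac12\Big(\frac y{z_t}\Big)^2\ge\frac12\Big(\frac y{2y'}\Big)^2\ge\frac1{32}.\qquad∎$$

**Theorem 2.1.** *Let $1\le n\le N$ and $0<\gamma\le1$, and suppose $|x_k|\ge\gamma$ for $k<n$. Then the itinerary of $x_0,\dots,x_{n-1}$ consists of one letter, a possibly empty run of $+$, and $B$ prefixes of the kneading sequence, where*
$$B\le B_*:=46\,\operatorname{ld}(4/\gamma)\,\operatorname{ld}(16N\kappa^2/\gamma).$$
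*Consequently, if $B$ is the least number of prefixes in such a factorization,*
$$m_{\min}\ge\frac{B}{92\operatorname{ld}(4/\gamma)}-\frac12\operatorname{ld}(16N/\gamma).$$

*Proof.* Put $J_0=\mathbb R$. Let $J_k^*$ be the part of $J_k$ having the sign of $x_k$, and put $J_{k+1}=f(J_k^*)$. The point $x_k$ divides $J_k$ into two *sides*, whose labels are carried forward by $f$. If $0\in J_k$, passing to $J_k^*$ shortens one side. Call this a *cut* of that side. Time $0$ is a cut.

Group the cuts before time $n$ into maximal runs affecting the same side. Let $\nu_1<\dots<\nu_B$ be the last times of these runs. Until time $\nu_1$ one side is unbounded and uncut, so $x_k>0$ for $1\le k\le\nu_1$. The side cut at $\nu_i$ is then the interval between $0$ and $x_{\nu_i}$. It is not cut again up to and including time $\nu_{i+1}$, or time $n-1$ if $i=B$. Thus the letters after $\nu_i$ and up to that time form a prefix of the kneading sequence.

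It remains to bound $B$. The quantity $\Phi_k=|(f^k)'(x_0)|\varrho_{J_k}(x_k)$ is nondecreasing for $k\ge1$ by (R2) and (R3). Also $\Phi_1=2/|x_0|\ge1$, and $\Phi_n\le16N\kappa^2/\gamma$ by (R4).

Fix $i\le B-2$, and put $\ell=\nu_{i+1}-\nu_i$, $y=|x_{\nu_i}|$ and $y'=|x_{\nu_{i+1}}|$. Up to reflection, $J^*_{\nu_{i+1}}$ is $(0,d)$ with $d=|f^\ell(0)|$. Its pullback to time $\nu_i$ is, up to reflection, an interval $(0,z)$ satisfying (a). The first cut after $\nu_{i+1}$ affects the side corresponding to $(y',d)$, which gives (b).

By Proposition 2.3, either $y'>2y$ or $y'/d\le31/32$. In the second case,
$$\frac{\Phi_{\nu_{i+1}+1}}{\Phi_{\nu_{i+1}}}\ge\frac{2y'\,\varrho_{(0,d^2)}(y'^2)}{\varrho_{(0,d)}(y')}=\frac2{1+y'/d}\ge\frac{64}{63}.$$
The second case therefore occurs $G\le45\operatorname{ld}(16N\kappa^2/\gamma)$ times. The first case occurs at most $\operatorname{ld}(2/\gamma)$ times in succession. Hence $B\le2+G+(G+1)\operatorname{ld}(2/\gamma)\le B_*$. The last assertion follows from Proposition 2.1. ∎

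Long words will be stored as *straight-line programs*. Each symbol of a program is either a letter, of height $0$, or is defined by a rule $w=uv$ from earlier symbols. A symbol is identified with the word it derives. Pruning the derivation tree of a word of height $h$ gives any factor of it, with at most $2h$ new rules and height at most $h$.

**Corollary 2.1.** *The itinerary in Theorem 2.1 can be divided into $O(B_*^2\log(2N))$ pieces, each a single letter or a factor of the text preceding it.*

*Proof.* Let $V$ be the longest of the kneading prefixes in the factorization. It is itself the itinerary of a subsegment, so Theorem 2.1 applies to it.

Each kneading prefix in the factorization of $V$ starts at some position $m\ge1$ and is also a prefix of $V$. The part of $V$ ending with this factor thus has period $m$. It is therefore a prefix of a power of the first $m$ letters. Building $V$ in this way, with repeated squaring for the powers, gives height $O(B_*\log(2N))$ and size $O(B_*^2\log(2N))$.

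The whole itinerary is an initial letter and run followed by at most $B_*$ prefixes of $V$. So it has a program with the same size bound. Prune its derivation tree at every occurrence of a symbol other than the first. The leaves are the required pieces, as in [18]. ∎

## 3 The Accelerated Algorithm and its Complexity

The real inputs $\mu$ and $x_0$ are given by oracles, and a query for $m$ digits costs $m$ steps. This includes rational inputs, at an additional cost polynomial in their length. The integer $N$ is written in binary.

The algorithm makes successive trials with a parameter $A=2^a\ge2^{64}$. Put $\delta=A^{-2}$. Every accepted result will be correct regardless of $A$, and a trial will succeed once $A$ is large enough.

### 3.1 Local Models and the Traversal

The basic subroutine compares the orbit with a proposed itinerary $W$, where $1\le|W|\le N$. The word is given by a program of height at most $H$, with $1\le H\le A^{1/4}$. The subroutine also receives a threshold $\gamma\in\{\delta,\delta/4\}$. Put
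$$\eta=\frac1{100H},\qquad b=20Ha,\qquad g=b/\eta .$$
Then $g\le A/100$. Rounding is always to a multiple of $2^{-b}$, with error at most $2^{-b}$, and $D(y,R)$ denotes a closed complex disc.

**Definition 3.1.** A *model* for a symbol $w$ of height $h$ consists of a disc $D(y,R)$, with real centre and $R\ge A^{-4}$, and a real polynomial $P$ of degree at most $g$. On the disc it must satisfy
$$w_k\operatorname{Re}f^k\ge\gamma/2\quad(k<|w|),\qquad|F_w|\le23,\qquad|F_w-P|\le A^{5h}2^{-b}.$$
The last bound is at most $A^{-15H}$.

For a letter $w$ and $\gamma\le wy\le3$, the disc $D(y,|y|/2)$ and the polynomial $f$, with $c$ rounded, form a model.

Now suppose $w=uv$, and let $(D(y_1,R_1),P_1)$ and $(D(y_2,R_2),P_2)$ be models for $u$ and $v$. They are *composed at $y$* as follows. Call $R'$ admissible if $D(y,R')\subseteq D(y_1,R_1)$ and
$$|P_1-y_2|\le R_2-A^{-15}\quad\text{on }D(y,R').$$
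Take the largest admissible multiple $R'$ of $A^{-6}$, and put $R=(1-\eta)R'$. Expand $P_2\circ P_1$ in powers of $(z-y)/R$, truncate at degree $g$, and round the coefficients. Abort the trial if no such $R'$ exists or if $R<A^{-4}$.

The traversal is the call `Model(W, rounded x₀)`, made with an empty store.

```
Model(w, y)
1  if a stored model for w, with disc D(y0,R), has |y - y0| <= ηR
      then return it
2  if w is a letter then
3     if |y| > 3 then abort the trial
4     if wy < γ then stop the traversal; report y and the position in W
5     form the model of this letter at y
6  else, with w = uv,
7     M1 <- Model(u, y)
8     M2 <- Model(v, rounded P1(y))
9     compose M1 and M2 at y
10 store the new model and return it
```

### 3.2 Correctness and Cost of a Traversal

**Proposition 3.1.** *For every $A$, a composition that does not abort produces a model. It takes time polynomial in $H$ and $a$.*

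*Proof.* On $D(y,R')$, both $F_u$ and $P_1$ take values in $D(y_2,R_2)$. This gives the first two conditions of Definition 3.1.

On $D(y_2,R_2)$ we have $|P_2|\le24$, so Bernstein's inequality gives $|P_2'|\le24gA^4$. By Cauchy's estimate, truncation costs at most $24(1-\eta)^g/\eta\le24\cdot2^{-b}/\eta$. The total error is at most
$$(1+24gA^4)A^{5(h-1)}2^{-b}+(24/\eta+g+1)2^{-b}\le A^{5h}2^{-b}.$$

Admissibility is monotone in $R'$. It can be decided in polynomial time by Sturm's theorem, using a rational parametrization of the circle. Hence $R'$ can be found by bisection. The remaining operations are arithmetic on polynomials of polynomial degree and bit length. ∎

**Proposition 3.2.** *Suppose $A\ge100N\kappa$. Then the traversal does not abort, and its time is polynomial in $H$, $a$ and the size of the program. One of the following occurs.*

1. *It returns a model for $W$ whose disc contains $D(x_0,\eta A^{-3}/2)$.*
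2. *It stops at a position $k$, reporting $y$ with $W_ky<\gamma$ and $|y-x_k|\le A^{-14}$. In this case $W_jx_j\ge\gamma/2$ for all $j<k$.*

*Proof.* Each call belongs to a node of the derivation tree, and hence to a starting position $i$.

*Accuracy.* Passing to a left child does not change the argument. By Proposition 2.2, passing to a right child changes an error $\Delta$ into at most $2\kappa\Delta+2A^{-15H}$. At depth $k$ the error is therefore at most $A^{k-15H}$. Thus every call satisfies $|y-x_i|\le A^{-14}$, and Line 3 never aborts.

A model returned at position $i$, with disc $D(y_0,R)$, satisfies $|x_i-y_0|\le2\eta R$. Its word is consequently the true itinerary at $i$, and the corresponding orbit points have modulus at least $\gamma/2$. The same holds for $w=uv$ as soon as both children have returned. This proves the assertion about a stop. By (R4), it also gives
$$r_w(x_i)\ge A^{-3}.\tag{4}$$

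*Radii.* Put $\alpha_h=\eta(1-10\eta)^h$, so that $0.9\eta\le\alpha_h\le\eta$. We prove the following for symbols of height $h$, by induction along the execution.

(i) A model created at position $i$ has $R\ge\alpha_hr_w(x_i)$.

(ii) A model returned at position $i$ has a disc containing $D(x_i,(1-3\eta)\alpha_hr_w(x_i))$.

Suppose a model created at $i'$ is returned at $i$. Then $|x_i-x_{i'}|\le3\eta R$, so (i) and (R1) give
$$r_w(x_i)\le R/\alpha_h+3\eta R\le(1+\eta)R/\alpha_h.$$
Together with $|x_i-y_0|\le2\eta R$, this proves (ii).

For a letter, (i) follows from $r_w(x_i)=|x_i|/2$. For $w=uv$, put $\alpha=\alpha_{h-1}$, $r=r_w(x_i)$ and $j=i+|u|$. The map $F_u$ is univalent on the open disc of radius $r$ about $x_i$. Koebe's growth theorem bounds $|F_u(z)-x_j|$ by $|F_u'(x_i)|rt/(1-t)^2$ for $|z-x_i|\le tr$, where $t<1$. With (R2) this yields
$$F_u\big(D(x_i,(1-7\eta)\alpha r)\big)\subseteq D\big(x_j,(1-4\eta)\alpha r_v(x_j)\big).$$
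By (4), both $\eta\alpha r$ and $\eta\alpha r_v(x_j)$ exceed $A^{-4}$. Hence (ii) for the children, together with (R2), shows that $(1-8\eta)\alpha r$ is admissible. The chosen $R'$ is at least $(1-9\eta)\alpha r$. Therefore $R\ge\alpha_hr\ge A^{-4}$. This proves (i) and excludes an abort. Alternative 1 follows from (ii) and (4).

*Number of models.* Fix a symbol $w$ of length $\ell$. Suppose models for it are created at positions $j<k$. The test in Line 1 failed at $k$, so
$$|x_k-x_j|\ge0.45\,\eta^2r_w(x_j)>A^{-4}.\tag{5}$$
Let $\psi$ be a primitive of $\varrho_{J_w}$. By (R3) and (R1),
$$|\psi(x_{k+\ell})-\psi(x_{j+\ell})|=\Big|\int_{x_j}^{x_k}\frac{dy}{r_w(y)}\Big|\ge\ln(1+0.45\eta^2)\ge\eta^2/3 .$$
On the part of $J_w\cap[-2,2]$ at distance at least $A^{-6}$ from $\partial J_w$, the function $\psi$ varies by $O(a)$. So only $O(a/\eta^2)$ of the creation positions $j$ have $x_{j+\ell}$ in that part.

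Now suppose three creation positions $i<j<k$ have $x_{i+\ell},x_{j+\ell},x_{k+\ell}$ within $A^{-6}$ of the same endpoint of $J_w$. Occurrences of one symbol in a derivation tree are disjoint, so $j\ge i+\ell$. Apply Proposition 2.2 from time $i+\ell$, once with $z=x_{k+\ell}$ and once with $z=x_{j+\ell}$. This gives
$$|x_{j+k-i}-x_j|\le2\kappa A^{-6},\qquad|x_{j+k-i}-x_k|\le2\kappa A^{-6},$$
contradicting (5). Thus $O(H^2a)$ models are created per symbol.

Every call that passes Line 1 either creates a model or is one of at most $H+1$ calls pending at a stop. Each makes at most two further calls. The time bound follows from Proposition 3.1. ∎

### 3.3 Computational Complexity

The itinerary is not known in advance, but it can be learned by traversals. We use one result on compressed words:

> Given a straight-line program for $T$ and an index $k$, the starting position of the lexicographically $k$-th suffix of $T$ is computable in time polynomial in the size of the program.

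Kempa and Kociumaka [10] prove this with the LZ77 parsing as input. That parsing has size at most linear in the program size [18]. It can be obtained in polynomial time by binary search on phrase lengths, using compressed pattern matching [12].

**Proposition 3.3.** *There is an absolute constant $A_0$ with the following property. Let $A\ge\max(A_0,100N\kappa)$ and $0\le n\le N$. In time polynomial in $a$, one can find $t\le n$ and a program for the first $t$ letters of the itinerary, such that $|x_j|\ge\delta/2$ for $j<t$, and either $t=n$ or $|x_t|\le2\delta$.*

*Proof.* Maintain a known prefix $T$, initially empty, and use the threshold $\gamma=\delta$. All proposed words are truncated to length $n$. Finish if $|T|=n$, if a traversal confirms $n$ letters, or if a traversal stops with $|y|<\delta$. In the last case take $t$ to be the reported position. Proposition 3.2 gives the asserted properties.

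Otherwise, a traversal of $TS$ either confirms all of $S$ or locates its first wrong letter. It thus determines the common prefix of $S$ and the unknown continuation of $T$, as well as their lexicographic order.

In one round, perform a binary search over the sorted suffixes $S$ of $T$. The longest common prefix with the continuation is attained at one of its two lexicographic neighbours. So the search finds the longest factor of $T$ with which the continuation begins. Append this factor. If it is empty, find one more letter by traversing $T+$, and append that letter.

Let $W$ be the itinerary before the first time at which $|x_j|<\delta/2$, truncated to length $n$. Then $T$ is always a prefix of $W$. Corollary 2.1, with $\gamma=\delta/2$, divides $W$ into $O(a^5)$ pieces. Each round that does not finish reaches at least the end of the current piece, and once $T=W$ the next round finishes. There are therefore $O(a^5)$ rounds.

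Each round adds one to the height and $O(a^5)$ rules. All programs thus have polynomial size and height $O(a^5)$. This height is at most $A^{1/4}$ for $A\ge A_0$. ∎

**Theorem 3.1.** *There is a deterministic algorithm which, for every $\mu\in(0,4]$, $x_0\in[0,1]$ and $N,p\ge1$, computes $f_\mu^N(x_0)$ with absolute error at most $10^{-p}$. Its running time is bounded by a fixed polynomial in $\Lambda+\log N+p$. No bound on $\Lambda$ has to be supplied.*

*Proof.* A coarse query establishes $\mu<3/4$ or $\mu>1/2$. In the first case the orbit is below $10^{-p}$ from time $9p$ on, and direct iteration suffices. In the second case pass to the normal form. It is then enough to enclose $x_N$ in an interval of length at most $10^{-p}/4$.

To enclose $F_w(X)$ for a real interval $X$, run a traversal with threshold $\delta/4$ at a point of $X$. Check that a model is returned and that its disc contains $X$. Since $F_w$ is monotone on $X$, evaluating the polynomial at the endpoints and adding the error bound gives an enclosure. It is valid for every $A$ by Proposition 3.1. The empty word needs no model.

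Put $U=[-4\delta,4\delta]$. Let $Y\supseteq f(U)=[c,c+16\delta^2]$ be a dyadic interval of length at most $17\delta^2$. A trial consists of four steps, and any failed check ends it.

1. Run the procedure of Proposition 3.3 from $x_0$ with $n=N$, obtaining $t$. Enclose $x_t$, starting from an interval of length at most $\delta^2$ about $x_0$. If $t=N$, go to Step 4. Otherwise check that the enclosure lies in $U$.
2. Run the same procedure from $c$ with $n=N-t-1$, obtaining $t'$. If $t'<n$, check that the enclosure of $f^{t'}(Y)$ lies in $U$.
3. Put $k=n\bmod(t'+1)$ and enclose $f^k(Y)$, using the prefix of length $k$ of the word found in Step 2.
4. Accept the last enclosure if its length is at most $10^{-p}/4$.

An accepted enclosure contains $x_N$. This is clear if $t=N$. Otherwise Step 1 gives $x_{t+1}\in Y$. Then either $k=n$, or Step 2 has verified $f^{t'+1}(Y)\subseteq Y$. In both cases $x_N\in f^k(Y)$.

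Suppose now that $A\ge\max(A_0,400N\kappa,10^p)$. If $t<N$, then $|c-x_{t+1}|\le4\delta^2$. By Proposition 2.2, the next $n$ iterates of $c$ stay within $8\kappa\delta^2\le1/(8N\kappa^2)$ of the corresponding orbit points. Cauchy's estimate on the discs of that proposition shows that the maximal derivative along this segment of the orbit of $c$ is at most $4\kappa$. Thus Propositions 3.2 and 3.3 apply in both stages.

Along the learned words all orbit points have modulus at least $\delta/2$, so the traversals with threshold $\delta/4$ do not stop. Their discs contain the required intervals, since $17\delta^2<\eta A^{-3}/2$. By Proposition 2.2, every enclosure lies within $\delta/2$ of the corresponding iterate of $x_0$ or $c$. All checks therefore succeed, in time polynomial in $a$.

Finally, run the trials for $a=64,65,\dots$. Stop each after $(a+p)^C$ steps, or if a height exceeds $A^{1/4}$. Choose the constant $C$ large enough that the successful trials just described are not interrupted. A trial succeeds for some $a=O(\Lambda+\log N+p)$. ∎

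**Corollary 3.1.** *For the logistic family, $x_N$ can be computed to $p$ places in time polynomial in $m_{\min}$ and $\log N$. For fixed $\mu$, $x_0$ and $p$, the time is $N^{o(1)}$ if the loss of significance rate $\limsup_N m_{\min}/N$ is zero. The same holds if the Lyapunov exponent exists and lies in $(-\infty,0]$.*

*Proof.* The first two assertions follow from Proposition 2.1. For the last, $\ln|(f^j)'(x_0)|=\lambda j+o(N)$ uniformly for $j\le N$. Taking differences gives $\Lambda=o(N)$. ∎

### 3.4 Limits of the Acceleration

The dependence on $\Lambda$ cannot be made sublinear in the oracle model. For $\mu=4$, the substitution $x=\sin^2(\pi\vartheta)$ shows that $f_4^N$ maps every subinterval of length at least $\pi2^{-N}$ onto $[0,1]$. An algorithm that is correct for all initial values must therefore request more than $N-2$ digits of $x_0$, whereas $\Lambda\le2N$.

Nor can Theorem 3.1 be expected for the general class of maps in [19]. The following example uses the familiar encoding of computations by small bumps; see [11].

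**Theorem 3.2.** *There is a $C^\infty$ map $f:[0,1]\to[0,1]$, with $f$ and $f'$ computable in polynomial time, having the following property. If $x_N$ can be computed to within $10^{-2}$ in time polynomial in $\Lambda$, $\log N$ and the length of the dyadic initial value, then $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* Choose a polynomial-time, length-preserving map $S$ on binary strings, and a polynomial-time set of accepting strings, such that reaching an accepting string under $S$ is PSPACE-complete. The step function of a suitable space-bounded machine will do.

Let $\beta:\mathbb R\to[0,1]$ be a standard smooth bump, equal to $1$ on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$, with $\beta$ and $\beta'$ computable in polynomial time. For a string $s$ of length $n\ge4$, also read as an integer, put
$$\xi(s)=\tfrac12+2^{-n}+(s+\tfrac12)4^{-n}.$$
The cells of length $4^{-n}$ centred at these points tile $(\frac12,\frac58]$. Let $\xi^+(s)=\frac34$ if $s$ is accepting, and $\xi^+(s)=\xi(S(s))$ otherwise. Define
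$$f(x)=\begin{cases}2x&0\le x\le\frac38,\\ 2x\,\beta(4(x-\frac38))&\frac38\le x\le\frac12,\\ 2^{-n^2}\xi^+(s)\,\beta(4^n(x-\xi(s)))&x\text{ in the cell of }s,\\ \frac34\,\beta(4(x-\frac34))&\frac58\le x\le1.\end{cases}$$

On cells of level $n$, the $k$-th derivative is $O_k(2^{-n^2}4^{nk})$. Hence $f$ is smooth, also at $\frac12$. To evaluate $f$ or $f'$ to $m$ digits, only levels $n=O(\sqrt m)$ matter. Both functions are therefore computable in polynomial time.

We have $f^{n^2+1}(\xi(s))=\xi^+(s)$, and $\frac34$ is fixed. The derivative vanishes at every $\xi(s)$ and at $\frac34$, and it equals $2$ at the intermediate orbit points. So the orbit of $\xi(s)$ has $\Lambda\le n^2$ for all $N$.

Take $N=2^n(n^2+1)$. Then $x_N=\frac34$ if an accepting string is reached, and $x_N<\frac58$ otherwise. An algorithm as in the statement would distinguish these cases in time polynomial in $n$. ∎

## 4 Conclusions

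For the logistic family, the mantissa length of [19] controls running time as well as precision. An orbit segment that stays away from the critical point and loses few digits has a highly compressible itinerary. A short description of that itinerary can be learned and then used to evaluate long iterates with rigorous error bounds. Close approaches to the critical point are handled by a trapping interval. The iteration count thus enters the running time only through its logarithm and through the precision lost.

The example of Theorem 3.2 shows that smoothness and efficient evaluation alone do not give this speed-up, unless $\mathrm P=\mathrm{PSPACE}$. The degree of the polynomial in Theorem 3.1 is large and has not been optimized. Whether the theorem extends to polynomial interval maps with several critical points remains open.

## References

[1] I. Agol, J. Hass, W. Thurston, The computational complexity of knot genus and spanning area, *Trans. Amer. Math. Soc.* 358 (2006).

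[2] M. Berz, K. Makino, Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models, *Reliable Computing* 4 (1998).

[3] J. Blanck, Efficient exact computation of iterated maps, *J. Logic Algebr. Program.* 64 (2005).

[4] C. Bonanno, G. Menconi, Computational information for the logistic map at the chaos threshold, *Discrete Contin. Dyn. Syst. B* 2 (2002).

[5] M. Braverman, Parabolic Julia sets are polynomial time computable, *Nonlinearity* 19 (2006).

[6] A. Dudko, M. Yampolsky, Poly-time computability of the Feigenbaum Julia set, *Ergodic Theory Dynam. Systems* 36 (2016).

[7] D. Eppstein, The complexity of iterated reversible computation, *TheoretiCS* 2 (2023).

[8] R. W. Gosper, Exploiting regularities in large cellular spaces, *Physica D* 10 (1984).

[9] F. Hofbauer, The topological entropy of the transformation $x\mapsto ax(1-x)$, *Monatsh. Math.* 90 (1980).

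[10] D. Kempa, T. Kociumaka, Collapsing the hierarchy of compressed data structures: suffix arrays in optimal compressed space, *FOCS* 2023.

[11] K.-I Ko, *Complexity Theory of Real Functions*, Birkhäuser, 1991.

[12] Y. Lifshits, Processing compressed texts: a tractability border, *CPM* 2007.

[13] M. Martens, Distortion results and invariant Cantor sets of unimodal maps, *Ergodic Theory Dynam. Systems* 14 (1994).

[14] W. de Melo, S. van Strien, *One-Dimensional Dynamics*, Springer, 1993.

[15] N. Okada, S. Kijima, A smoothed analysis of the space complexity of computing a chaotic sequence, arXiv:2405.00327.

[16] Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, 1975.

[17] C. Rojas, M. Yampolsky, The computational capacity of the Logistic family, arXiv:2611.03028.

[18] W. Rytter, Application of Lempel–Ziv factorization to the approximation of grammar-based compression, *Theoret. Comput. Sci.* 302 (2003).

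[19] C. Spandl, Computational complexity of iterated maps on the interval (extended abstract), *EPTCS* 24 (2010), arXiv:1006.0404.

[20] C. Spandl, Computational complexity of iterated maps on the interval, arXiv:1003.6036.
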